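# Apprenticeship learning with noisy prior beliefs: choosing the regularization weight without the true cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse optimization approach to apprenticeship learning combines a suboptimal expert with a prior guess of the cost, and a weight $\alpha$ decides how far each is trusted. Choosing this weight has been an open problem, because the cost by which the apprentice is judged is never observed. We solve it when the errors of the prior are Gaussian with a known scale. From one prior, we estimate the true cost of the apprentice simultaneously for all $\alpha\in[0,\infty]$. In every discounted Markov decision process the error is $\tilde O(\sigma\sqrt m/(1-\gamma)^2)$, where $\sigma$ is the noise level and $m$ is the largest occupancy of a state-action pair. For a fixed discount factor, this is nearly the worst-case accuracy with which the prior evaluates a single policy fixed in advance. The selected apprentice matches, within the same error, an oracle that tunes $\alpha$ with the true cost in hand. We show that the dependence on $\sigma$ and $m$ is optimal up to logarithms, and that information about $\sigma$ is necessary. The proof rests on a deterministic stability theorem for occupancy measures.

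## 1 Introduction

A learner who does not know the cost of a task often has two imperfect sources of information about it: the behavior of an expert and a rough model of the cost. A new warehouse manager, for instance, can study the orders placed by a predecessor and can also consult estimates of holding costs. Copying the predecessor repeats old mistakes, while optimizing the estimates exploits their errors.

Inverse reinforcement learning (Ng and Russell, 2000) and apprenticeship learning (Abbeel and Ng, 2004; Syed et al., 2008; Kamoutsi et al., 2021) use the first source. Recent work describes the costs that are compatible with suboptimal experts (Poiani et al., 2024; Kim et al., 2026). Syed and Schapire (2007) combined demonstrations with a modeled reward through a trade-off parameter. Junca and Leiva (2025) brought the two sources together in a convex inverse optimization problem for Markov decision processes (MDPs). Its solution moves from the expert to the optimal policy of the prior as a weight $\alpha$ grows. They list a criterion for choosing $\alpha$ as their first open problem.

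The difficulty is that, judged by the prior, the apprentice can only improve as $\alpha$ increases. Its true performance may improve and then deteriorate, an effect known as the optimizer's curse (Smith and Winkler, 2006) or reward overoptimization (Gao et al., 2023). Karwowski et al. (2024) and Laidlaw et al. (2025) derive stopping rules and regularizers from an assumed bound on the disagreement between the proxy and the truth. These protect against a worst case, but they do not identify the best weight for the instance at hand.

The closest work concerns linear programs with noisy objectives. Gupta and Rusmevichientong (2021) tuned a quadratic regularizer by correcting the observed objective with the identity of Stein (1981). Gupta et al. (2024) computed such a correction by finite differences and related its variance to the stability of the solution. The tuning guarantees in both papers are for weakly coupled programs, in which few constraints or variables link otherwise separate subproblems. An MDP has one flow constraint per state and need not decompose in this way. Adding artificial noise to create a validation sample (Oliveira et al., 2024) requires no structure, but it evaluates the method at a higher noise level than the actual one.

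**Contribution.** We give a polynomial-time criterion for selecting $\alpha$ that applies to every discounted MDP. It estimates the whole curve of true costs, and so competes with the best weight in hindsight (Theorem 2). Its error is optimal up to logarithms for each fixed discount factor (Theorem 3). The selected apprentice can have vanishing regret when neither the expert nor the optimal policy of the prior does (Proposition 2). Our criterion is a one-sided, high-order relative of the correction of Gupta et al. (2024). The main new ingredient is Theorem 1, which replaces weak coupling by an inequality valid for all transition laws.

### 1.1 Notation

We write $d=|\mathcal S||\mathcal A|$ and index state-action pairs by $i=(s,a)$. The canonical basis vectors are $e_i$, the Euclidean projection onto a convex set $\mathcal F$ is $\Pi_{\mathcal F}$, and $\|\cdot\|_F$ is the Frobenius norm. For a set $R$ of pairs, $\mu(R)=\sum_{i\in R}\mu_i$. For a random variable $X$, we put $\|X\|_{(p)}=(\mathbb E|X|^p)^{1/p}$. Logarithms are natural. The letter $C$ denotes constants that depend only on the parameter $\kappa$ of Assumption 1.

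## 2 Preliminaries and problem formulation

In this section, we collect the facts about MDPs that we need, express the apprentice as a projection, and state the selection problem.

### 2.1 Infinite horizon MDPs

Consider a finite MDP with states $\mathcal S$, at least two actions $\mathcal A$, transition law $P$, a strictly positive initial distribution $\nu_0$, and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A stationary policy $\pi$ has occupancy measure
$$\mu_\pi(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P^\pi_{\nu_0}[s_k=s,\ a_k=a],$$
and its total expected cost under $c\in\mathbb R^d$ is $\rho_c(\pi)=\langle c,\mu_\pi\rangle$. The occupancy measures form a polytope $\mathcal F$, whose points correspond one-to-one to stationary policies (Puterman, 1994). We write $\rho_c^*=\min_{\mu\in\mathcal F}\langle c,\mu\rangle$ and define the *peak occupancy*
$$m=\max_{\mu\in\mathcal F}\|\mu\|_\infty\in[1/d,1].$$

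We use unnormalized optimal value functions, defined by
$$Q(i)=c_i+\gamma\sum_{s'}P(s'\mid i)V(s'),\qquad V(s)=\min_aQ(s,a).$$
A pair $(s,a)$ is *greedy* if $Q(s,a)=V(s)$. By complementary slackness, $\mu\in\mathcal F$ is optimal for $c$ exactly when it is supported on greedy pairs. Also, for any $t>0$,
$$\mu\in\mathcal F\text{ is optimal for }c\iff\mu=\Pi_{\mathcal F}(\mu-tc).\tag{1}$$

**Lemma 1.** *If $\pi'(a\mid s)\ge\pi(a\mid s)$ for all $(s,a)$ outside a set $R$, then $\|\mu_{\pi'}-\mu_\pi\|_1\le2H\mu_\pi(R)$.*

The proof is in Appendix A.1.

### 2.2 Apprenticeship learning with a prior

Let $\pi_E$ be an arbitrary expert with occupancy measure $\mu_E$, and let $\hat c$ be a prior cost. After the value function is eliminated by linear programming duality, the problem of Junca and Leiva (2025) reads
$$\min_{c\in\mathbb R^d}\ \alpha\|c-\hat c\|_2^2+\rho_c(\pi_E)-\rho^*_c\;=\;\min_{c\in\mathbb R^d}\max_{\mu\in\mathcal F}\ \alpha\|c-\hat c\|_2^2+\langle\mu_E-\mu,c\rangle.\tag{IO-AL$_\alpha$}$$
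The apprentice $\pi_\alpha$ is the policy of the $\mu$-component of the saddle point. For $y\in\mathbb R^d$ and $t>0$, define
$$\mu^t(y)=\Pi_{\mathcal F}(\mu_E-ty),\qquad c^t(y)=y+\frac{\mu^t(y)-\mu_E}{t}.$$

**Proposition 1.** *With $t=2\alpha$, the saddle point of (IO-AL$_\alpha$) is $(c^t(\hat c),\mu^t(\hat c))$. For every $y$, the measure $\mu^t(y)$ is optimal for the cost $c^t(y)$. The map $\mu^t$ is the gradient of a concave function $h^t$, and for all $v\in\mathbb R^d$ and $t'>0$,*
$$\|\mu^t(y+v)-\mu^t(y)\|_2^2\le t\,\langle v,\ \mu^t(y)-\mu^t(y+v)\rangle,\tag{2}$$
$$\|\mu^{t'}(y)-\mu^t(y)\|_2\le|1-t'/t|\sqrt{2m}.\tag{3}$$

*Proof.* For fixed $\mu$, the minimizing cost is $\hat c+(\mu-\mu_E)/t$. Substituting it shows that the apprentice attains
$$h^t(y)=\min_{\mu\in\mathcal F}\ \langle y,\mu\rangle+\frac{\|\mu-\mu_E\|_2^2}{2t}$$
at $y=\hat c$. The unique minimizer is $\mu^t(y)$, so $\nabla h^t=\mu^t$. Its first-order condition is optimality for $c^t(y)$. Inequality (2) is the firm nonexpansiveness of projections. Finally, by (1), $\mu^t(y)$ is the projection of
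$$\mu^t(y)-t'c^t(y)=\mu_E-t'y+(1-t'/t)(\mu^t(y)-\mu_E).$$
This gives (3), because any $\mu,\mu'\in\mathcal F$ satisfy $\|\mu-\mu'\|_2^2\le m\|\mu-\mu'\|_1\le2m$. ∎

We complete the path by setting $\mu^0(y)=\mu_E$, letting $\mu^\infty(y)$ be optimal for $y$, and putting $c^\infty(y)=y$. Thus $\pi_0$ is the expert, and we call $\pi_\infty$ the *planner*. Since projections are monotone maps, $\rho_{\hat c}(\pi_\alpha)$ is nonincreasing on $[0,\infty]$.

Junca and Leiva also normalize $c$ to lie in the unit box. The number $t\|c^t(y)\|_2$ is the distance from $\mu_E-ty$ to $\mathcal F$, so $\|c^t(y)\|_2\le\|y\|_2$. The box is therefore inactive once $\hat c$ is rescaled to have Euclidean norm at most one, and rescaling only reparametrizes the path.

### 2.3 Our problem

We know $\mathcal F$ and $\mu_E$, and we observe a single prior. The true cost $c_{\rm true}\in[-1,1]^d$ is unknown and arbitrary. Nothing is assumed about the quality of the expert.

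**Assumption 1.** *The prior is $\hat c=c_{\rm true}+\sigma Dg$, where $g\sim\mathcal N(0,I_N)$ and $d\le N\le\kappa d$. The known matrix $D$ has nonnegative columns $b_1,\dots,b_N$, and its row and column sums are at most $\kappa$. For $i\le d$, the column $b_i$ is a multiple of $e_i$ with coefficient at least one.*

The basic case is $D=I$ and $\kappa=1$, that is, independent errors of variance $\sigma^2$. The general form allows unequal variances and errors shared by nearby pairs. It implies that the operator norms of $D$ on $\ell_1$, $\ell_2$ and $\ell_\infty$ are at most $\kappa$.

We measure a policy $\hat\pi$ computed from $\hat c$ by its *excess cost*
$$\mathbb E\Big[\rho_{c_{\rm true}}(\hat\pi)-\inf_{\alpha\in[0,\infty]}\rho_{c_{\rm true}}(\pi_\alpha)\Big].$$
The infimum is inside the expectation, so the benchmark sees both the true cost and the realized prior.

## 3 The sensitivity viewpoint

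This section is deterministic. We introduce a measure of how sensitive the apprentice is to the prior. We then show that the effect of perturbations on the whole MDP is controlled by their effect on the perturbed pairs.

### 3.1 Perturbing the prior

Fix $t\in(0,\infty)$ and $y\in\mathbb R^d$. For a step $\eta>0$, define
$$B^t_\eta(y)=\frac1\eta\sum_{j=1}^N\big\langle b_j,\ \mu^t(y)-\mu^t(y+\eta b_j)\big\rangle,\qquad\Sigma^t_\eta(y)=\sum_{j=1}^N\max_{0\le r\le\eta}\|\mu^t(y+rb_j)-\mu^t(y)\|_2^2.$$
We omit $t$ and $y$ when they are clear. When $D=I$, the quantity $B_\eta$ records how much occupancy each pair loses when its own cost rises by $\eta$. It will estimate how much the prior flatters the apprentice, and $\Sigma_\eta$ will control the error of that estimate.

By concavity of $h^t$, the function $r\mapsto\langle b,\mu^t(y+rb)\rangle$ is nonincreasing for every $b$. Together with (2) and Assumption 1, this gives
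$$0\le B_\eta\le\frac\kappa\eta,\qquad\Sigma_\eta\le t\eta^2B_\eta,\qquad\sum_{i=1}^d\big(\mu_i^t(y)-\mu_i^t(y+\eta e_i)\big)\le\eta B_\eta.\tag{4}$$

The middle bound deteriorates as $t$ grows, and our aim is a bound that does not. Write $\mu=\mu^t(y)$ and $\bar c=c^t(y)$. Let $\pi$ be the policy of $\mu$, and let $Q,V$ be the optimal value functions of $\bar c$. For $i=(s,a)$ with $\mu_i>0$, define
$$\operatorname{gap}(i)=\min_{a'\ne a}Q(s,a')-V(s)\ge0.$$

### 3.2 The effect on the perturbed pair

A pair with a close competitor loses occupancy when its cost rises.

**Lemma 2.** *If $\mu_i>0$, $\delta>0$ and $\delta\ge2H\operatorname{gap}(i)$, then*
$$\mu_i-\mu_i^t(y+\delta e_i)\ge\min\Big\{\mu_i,\ \frac{t\delta}{16H^2}\Big\}.$$

*Proof.* Let $i=(s,a)$ and $\mu'=\mu^t(y+\delta e_i)$. We may assume that $\mu'_i>0$. Put $\zeta=\|\mu'-\mu\|_2/t$. The measure $\mu'$ is optimal for $\bar c'=\bar c+\delta e_i+(\mu'-\mu)/t$. Let $Q',V'$ be the optimal value functions of $\bar c'$. The pair $i$ is greedy for both costs, and $\bar c'\ge\bar c+\delta e_i-\zeta\mathbf 1$. Hence
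$$V'(s)=Q'(i)\ge Q(i)+\delta-H\zeta=V(s)+\delta-H\zeta.$$

Now consider the policy that plays the action attaining $\operatorname{gap}(i)$ at $s$ and is greedy for $\bar c$ elsewhere. Its value at $s$ under $\bar c$ is at most $V(s)+H\operatorname{gap}(i)$. It never uses $i$, so
$$V'(s)\le V(s)+H\operatorname{gap}(i)+H\zeta.$$
The two bounds give $\zeta\ge\delta/(4H)$. By (2), $\mu_i-\mu_i'\ge t\zeta^2/\delta\ge t\delta/(16H^2)$. ∎

### 3.3 The effect on the rest of the MDP

Raising one cost changes decisions upstream, which changes occupancies downstream. The regularizer feeds those changes back into the learned cost. We avoid following this feedback by constructing the exact solution of a nearby problem.

**Lemma 3.** *Let $b\ge0$, and let $q(i)=\mathbb E^\pi[\sum_k\gamma^kb(s_k,a_k)\mid(s_0,a_0)=i]$. Define*
$$J=\{i:\ \mu_i>0,\ \operatorname{gap}(i)<\eta q(i)\}.$$
*Then for $0\le r\le\eta$,*
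$$\|\mu^t(y+rb)-\mu\|_2^2\le16Hm\sum_{i\in J}\min\{\mu_i,\ t\eta q(i)\}.$$

*Proof.* Split $J$ into $K=\{i\in J:t\eta q(i)\le\mu_i\}$ and $R=J\setminus K$. We will subsidize the pairs in $K$ so that they stay greedy, and allow the pairs in $R$ to be abandoned.

Let $\mathcal T$ be the Bellman operator of the cost $\bar c+rb$:
$$(\mathcal TX)(i)=\bar c_i+rb(i)+\gamma\sum_{s'}P(s'\mid i)\min_{a'}X(s',a').$$
If $Q\le X\le Q+\eta q$, then, because $\pi$ is greedy for $Q$,
$$V(s')\le\min_{a'}X(s',a')\le V(s')+\eta\sum_{a'}\pi(a'\mid s')q(s',a').$$
The Bellman equation for $q$ then gives $Q\le\mathcal TX\le Q+\eta q$.

Consider the operator that equals $Q$ on $K$ and $\mathcal TX$ outside $K$. It is a contraction in the supremum norm and preserves this order interval. Its fixed point $\tilde Q$ therefore satisfies $Q\le\tilde Q\le Q+\eta q$. Let $z=\mathcal T\tilde Q-\tilde Q$. Then $z$ vanishes outside $K$, and $0\le z_i\le\eta q(i)$ on $K$. Moreover, $\tilde Q$ is the optimal action-value function of
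$$\tilde c=\bar c+rb-z.$$

Every pair $i=(s,a)\notin R$ with $\mu_i>0$ is greedy for $\tilde c$:

- If $i\in K$, then $\tilde Q(i)=V(s)\le\min_{a'}\tilde Q(s,a')$.
- If $i\notin J$, then $\tilde Q(i)\le V(s)+\operatorname{gap}(i)\le\tilde Q(s,a')$ for all $a'\neq a$.

Modify $\pi$ by moving the probability of each pair in $R$ to an action that is greedy for $\tilde c$. The resulting occupancy measure $\tilde\mu$ is optimal for $\tilde c$, and Lemma 1 gives
$$\|\tilde\mu-\mu\|_2^2\le m\|\tilde\mu-\mu\|_1\le2Hm\,\mu(R).$$

By (1), $\tilde\mu=\Pi_{\mathcal F}(\tilde\mu-t\tilde c)$. By definition, $\mu^t(y+rb)=\Pi_{\mathcal F}(\mu-t\bar c-trb)$. The two arguments differ by $\tilde\mu-\mu+tz$, so
$$\|\mu^t(y+rb)-\mu\|_2\le2\|\tilde\mu-\mu\|_2+t\|z\|_2.$$
On $K$ we have $t\eta q(i)\le m$, and hence $t^2\|z\|_2^2\le m\sum_{i\in K}t\eta q(i)$. Squaring the last display proves the lemma. ∎

**Theorem 1 (Stability).** *For every MDP, every $y\in\mathbb R^d$ and all $t,\eta>0$,*
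$$\Sigma^t_\eta(y)\le528\,\kappa H^4\,m\,\eta\sum_{k\ge0}B^t_{2^k\eta/d}(y).$$

*Proof.* Let $q_j$ and $J_j$ be the objects of Lemma 3 for $b=b_j$. The bound on the row sums of $D$ gives $\sum_jq_j(i)\le\kappa H$ for each $i$.

Let $\mathcal D=\{2^k\eta/d:k\ge0\}$, and let $\delta_{ij}$ be the smallest element of $\mathcal D$ that is at least $16H^2\eta q_j(i)$. Then
$$\sum_j\delta_{ij}\le\frac{N\eta}d+32H^2\eta\sum_jq_j(i)\le33\kappa H^3\eta.$$
Put $M_i=\sum_{\delta\in\mathcal D}\big(\mu_i-\mu_i^t(y+\delta e_i)\big)/\delta$, a sum of nonnegative terms. For $i\in J_j$ we have $\delta_{ij}\ge2H\operatorname{gap}(i)$, so Lemma 2 yields
$$\min\{\mu_i,\ t\eta q_j(i)\}\le\mu_i-\mu_i^t(y+\delta_{ij}e_i)\le\delta_{ij}M_i.$$
Summing Lemma 3 over $j$ gives $\Sigma_\eta\le16Hm\cdot33\kappa H^3\eta\sum_iM_i$. By (4), $\sum_iM_i\le\sum_{\delta\in\mathcal D}B_\delta$. ∎

The factor $t$ of (4) has been replaced by the peak occupancy. This lets us treat large weights, at which the apprentice is almost a discontinuous function of the prior.

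## 4 Algorithm

The true cost of the apprentice is
$$\rho_{c_{\rm true}}(\pi_\alpha)=\rho_{\hat c}(\pi_\alpha)-\sigma\langle Dg,\mu^{2\alpha}(\hat c)\rangle,$$
and only the last term is unobserved. Stein's identity suggests estimating it by $\sigma^2\lim_{\eta\to0}B_\eta$. This estimate is unbiased for each finite $\alpha$, but it cannot be used for selection over the whole path. Almost surely, $\mu^{2\alpha}$ is locally constant at $\hat c$ for all large $\alpha$. The correction then vanishes, so the planner always minimizes the corrected score.

We therefore use steps that are only logarithmically small, and remove their bias by extrapolation. Define
$$w_\eta(v)=\frac{e^{\eta v-\eta^2/2}-1}{\eta},\qquad w_0(v)=v.$$
The next lemma identifies what $B_\eta$ estimates, in units where $\sigma=1$.

**Lemma 4.** *Let $L\ge\max\{2,\log d\}$ be an integer, let $0<t\le2$, and let $y=c+Dg$ for any $c\in\mathbb R^d$. Put $f=D^\top\mu^t(y)$.*

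*(a) If $\eta\ge1/(8L^3d)$, then $\|B_\eta\|_{(L)}\le CL^4$.*

*(b) If $1/(8L^3)\le\eta\le2/L$, then*
$$\Big\|B_\eta+\sum_jw_\eta(g_j)f_j\Big\|_{(L)}\le CH^2L^{9/2}\sqrt{m/\eta}.$$

The proof is in Appendix A.3. Algorithm 1 extrapolates $B_\eta$ to $\eta=0$ from Chebyshev nodes.

---

**Algorithm 1: Selection of the regularization weight**

**Input:** $\mathcal F$, $\mu_E$, $\hat c$, $D$, and an estimate $\hat\sigma\in(0,1]$ of the noise level.

1. Set $n=\lceil2d\log(d^2/\hat\sigma)\rceil$ and $L=\lceil\log(n+1)\rceil$.
2. For $k=1,\dots,L$, set
$$\phi_k=\frac{(2k-1)\pi}{4L},\qquad\eta_k=\frac{\sin^2\phi_k}L,\qquad\omega_k=\frac{(-1)^{k+1}\cot\phi_k}L.$$
3. For $\ell=0,\dots,n$, set $\alpha_\ell=(1+1/d)^{-\ell}/(2\hat\sigma)$ and compute
$$\operatorname{pen}_\ell=\hat\sigma^2\sum_{k=1}^L\omega_k\,B^{2\alpha_\ell}_{\hat\sigma\eta_k}(\hat c).$$
4. Define $\hat\rho(\alpha)=\rho_{\hat c}(\pi_\alpha)+\operatorname{pen}_\ell$, where $\alpha_\ell$ is the smallest grid point that is at least $\min\{\alpha,\alpha_0\}$.

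**Output:** a minimizer $\hat\alpha$ of $\hat\rho$ over $\{\alpha_0,\dots,\alpha_n,\infty\}$.

---

The algorithm solves $O(nLN)$ convex quadratic programs and one linear program. Note that $L=O(\log d+\log\log(3/\hat\sigma))$.

**Theorem 2.** *Under Assumption 1, suppose that $\sigma/2\le\hat\sigma\le2\sigma$. Then*
$$\mathbb E\sup_{\alpha\in[0,\infty]}\big|\hat\rho(\alpha)-\rho_{c_{\rm true}}(\pi_\alpha)\big|\ \le\ \varepsilon:=C\Big(\frac{\sigma\sqrt m\,L^6}{(1-\gamma)^2}+\sqrt L\,|\hat\sigma-\sigma|\Big).$$
*Consequently,*
$$\mathbb E\Big[\rho_{c_{\rm true}}(\pi_{\hat\alpha})-\inf_{\alpha\in[0,\infty]}\rho_{c_{\rm true}}(\pi_\alpha)\Big]\le2\varepsilon.$$

The proof is in Appendix A.4. To interpret the rate, take $D=I$ and a policy fixed before the prior is drawn. The prior evaluates it with standard deviation $\sigma\|\mu_\pi\|_2$, which can equal $\sigma\sqrt m$. Theorem 2 nearly retains this accuracy for a continuum of policies, all fitted to that same prior. At $\alpha=\infty$, it corrects the optimizer's curse in ordinary planning.

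The bound also tolerates an estimated noise level. Suppose that $D=I$ and that $\hat c$ is the average of two independent assessments with error variance $2\sigma^2$. Their difference is independent of $\hat c$. Its norm divided by $2\sqrt d$ is an estimate with $\mathbb E|\hat\sigma-\sigma|\le\sigma\sqrt{2/d}\le\sigma\sqrt{2m}$. Theorem 2 applies conditionally on this estimate whenever it lies in the required range.

## 5 Case studies

We examine two families of MDPs. The first shows that the peak occupancy is small in standard large environments. The second shows what tuning can gain and what no method can achieve.

### 5.1 Gridworld

Consider a planar grid with a uniform initial state, as in the experiments of Junca and Leiva (2025). Suppose that each move changes each coordinate by at most one. At most $8r$ cells lie at distance $r$ from a given cell, and a start at that distance contributes at most $\gamma^r$ to its occupancy. Hence
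$$m\le\frac1{|\mathcal S|}\Big(1+\sum_{r\ge1}8r\gamma^r\Big)\le\frac{8H^2}{|\mathcal S|}.$$
With $\hat\sigma=\sigma$ and fixed $\gamma$, the excess cost is $\tilde O(\sigma/\sqrt{|\mathcal S|})$ for every layout and every expert. It vanishes as the grid grows, although no entry of the prior becomes more accurate.

Planarity is not needed for $m$ to vanish. If the start is uniform and each state has at most $\beta\ge2$ predecessors, then $\mathbb P[s_k=s]\le\beta^k/|\mathcal S|$. This gives $m\le|\mathcal S|^{-1/2}+\gamma^{\log|\mathcal S|/(2\log\beta)}$.

### 5.2 Independent decisions

Let $\mathcal M_S$ have $S$ absorbing states, two actions and a uniform initial distribution, so that $m=1/S$. The expert always plays action 1, and $D=I$. By Proposition 1, $\pi_\alpha$ plays action 2 in state $s$ with probability
$$\alpha S\,\big(\hat c(s,1)-\hat c(s,2)\big),\quad\text{clipped to }[0,1].\tag{5}$$
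The *regret* of a policy $\pi$ is $\rho_{c_{\rm true}}(\pi)-\rho^*_{c_{\rm true}}$. We write $\Phi$ for the standard normal distribution function.

**Proposition 2.** *Fix $\gamma$. Let $S\ge4$ be a perfect square and let $\hat\sigma=\sigma\le1/\sqrt S$. There is a true cost on $\mathcal M_S$ for which the expert and the planner both have expected regret at least $\sigma/10$, while Algorithm 1 has expected regret $\tilde O(\sigma/\sqrt S)$.*

*Proof.* Let action 2 cost zero. Let action 1 cost $\sigma\sqrt S$ in $\sqrt S$ of the states and $-\sigma$ in the others. The expert has regret $\sigma$. The planner has expected regret at least $\sigma\Phi(-1/\sqrt2)/2\ge\sigma/10$.

Take $\alpha=1/(\sigma S^{3/2})$. By (5), in every state the probability of the wrong action is at most $\sqrt{2/S}$ times the positive part of a standard normal variable. Its mean is therefore at most $1/\sqrt S$. The cost difference between the two actions averages at most $2\sigma$ over the states, so $\pi_\alpha$ has expected regret at most $2\sigma/\sqrt S$. Theorem 2 completes the proof. ∎

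**Theorem 3 (Lower bounds).** *Consider any randomized procedure that maps the prior to a policy of $\mathcal M_S$, not necessarily of the form $\pi_\alpha$.*

*(a) For every $\sigma\le1$, even if the procedure knows $\sigma$, some true cost gives it excess cost at least $\sigma\sqrt m/30$.*

*(b) Let $\sigma_0$ be sufficiently small in terms of $S$. If the procedure knows only that $\sigma\in\{0,\sigma_0\}$, some true cost and one of these noise levels give it excess cost at least $\sigma_0/30$.*

*Proof.* Let $p_s$ be the probability with which the output plays action 1 in state $s$, and let $\bar p$ be the average of the $p_s$.

(a) Put $\theta=\sigma/(4\sqrt S)$, and define $c^\pm(s,1)=\pm\theta$ and $c^\pm(s,2)=0$. Under $c^-$ the expert is optimal, so the excess cost is $\theta(1-\mathbb E_-\bar p)$. Under $c^+$ the planner has expected cost at most $\theta/2$, so the excess cost is at least $\theta(\mathbb E_+\bar p-1/2)$.

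Since $\|c^+-c^-\|_2=\sigma/2$, the two laws of the prior have total variation distance $2\Phi(1/4)-1\le1/5$. The two excess costs therefore sum to at least $3\theta/10$, and the larger is at least $\sigma/(30\sqrt S)$.

(b) Define $c^0(s,1)=-\sigma_0$ and $c^0(s,2)=0$, and run the procedure on $\hat c=c^0+\sigma_0g$. For small $\sigma_0$, the event $\Omega=\{\|\hat c\|_\infty\le1\}$ has probability at least $0.99$. The event
$$\Omega_s=\Omega\cap\{\hat c(s,1)-\hat c(s,2)\ge\sigma_0\}$$
then has probability at least $\Phi(-\sqrt2)-0.01>1/15$.

If the true cost is $c^0$ and $\sigma=\sigma_0$, the excess cost is $\frac{\sigma_0}S\sum_s\mathbb E(1-p_s)$. If instead the true cost is $\hat c$ itself and $\sigma=0$, the planner is optimal. Averaging over $\hat c$ given $\Omega$, some such cost has excess at least $\frac{\sigma_0}S\sum_s\mathbb E[p_s\mathbf 1_{\Omega_s}]$. Since $1-p_s+p_s\mathbf 1_{\Omega_s}\ge\mathbf 1_{\Omega_s}$, these two quantities sum to at least $\sigma_0/15$. ∎

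## 6 Conclusion

The weight between a suboptimal expert and a noisy prior can be chosen almost as well without the true cost as with it. What is needed is the scale of the prior's errors and an environment in which no single pair carries much of the occupancy. For a fixed discount factor, the worst-case price of tuning is $\sigma\sqrt m$ up to logarithms. Theorem 3 shows that neither requirement can be dropped.

Several questions remain. We have not optimized the powers of the horizon or of the logarithm, so the guarantee is informative only for large problems. Our noise model excludes systematic bias and non-Gaussian errors, and we assumed known dynamics. It would also be useful to prove an analogue of Theorem 1 for Kullback–Leibler regularization toward the expert.

## A Appendix - Some proofs

### A.1 MDPs

*Proof of Lemma 1.* Couple the two trajectories so that they agree before the first time $\tau$ at which the trajectory of $\pi$ uses a pair in $R$. The hypothesis on $\pi'$ makes this possible. Then
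$$\|\mu_{\pi'}-\mu_\pi\|_1\le2(1-\gamma)\sum_k\gamma^k\,\mathbb P[\tau\le k]=2\,\mathbb E\gamma^\tau\le2\sum_k\gamma^k\,\mathbb P^\pi_{\nu_0}[(s_k,a_k)\in R]=2H\mu_\pi(R).\qquad∎$$

### A.2 Gaussian divergences

We need a form of Meyer's (1984) inequality with explicit dependence on the moment. The case of second moments is covered by the second-order Stein formula (see Bellec and Zhang, 2021). We prove a version with a logarithmic loss, using the rotation method of Pisier (1988).

**Lemma 5.** *Let $U:\mathbb R^N\to\mathbb R^N$ be continuously differentiable, and suppose that $Z(x)=\langle x,U(x)\rangle-\operatorname{div}U(x)$ is locally Lipschitz. Suppose also that $U$, $\nabla U$ and $\nabla Z$ grow at most exponentially. For a standard Gaussian argument, $p\ge2$ and $0<\theta_0\le\pi/4$,*
$$\|Z\|_{(p)}\le\sqrt{2p}\,\big\|\|U\|_2\big\|_{(p)}+\sqrt2\,p\log(1/\theta_0)\,\big\|\|\nabla U\|_F\big\|_{(p)}+\theta_0\sqrt p\,\big\|\|\nabla Z\|_2\big\|_{(p)}.$$

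*Proof.* Let $x,z$ be independent standard Gaussian vectors, and put
$$x_\theta=x\cos\theta+z\sin\theta,\qquad z_\theta=-x\sin\theta+z\cos\theta.$$
For each $\theta$, these are again independent and standard. Define
$$F_\theta=\langle z_\theta,U(x_\theta)\rangle,\qquad G_\theta=\langle z_\theta,\nabla U(x_\theta)z_\theta\rangle-\operatorname{div}U(x_\theta),\qquad\psi(\theta)=\mathbb E_zZ(x_\theta).$$

A polynomial $X$ of degree $k$ in Gaussian variables satisfies $\|X\|_{(p)}\le(p-1)^{k/2}\|X\|_{(2)}$ (Janson, 1997, Chapter 5). Applying this conditionally on $x_\theta$ gives
$$\|F_\theta\|_{(p)}\le\sqrt p\,\big\|\|U\|_2\big\|_{(p)},\qquad\|G_\theta\|_{(p)}\le\sqrt2\,p\,\big\|\|\nabla U\|_F\big\|_{(p)}.$$

Since $z_\theta=z/\cos\theta-x_\theta\tan\theta$, Gaussian integration by parts in $z$ yields $\mathbb E_zF_\theta=-\psi(\theta)\tan\theta$. Direct differentiation gives $\frac{d}{d\theta}F_\theta=G_\theta-Z(x_\theta)$. Hence
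$$\mathbb E_zG_\theta=\psi-(\psi\tan\theta)'=-\sin\theta\,\Big(\frac{\psi}{\cos\theta}\Big)'.$$
Integrating from $\theta_0$ to $\pi/4$, we obtain
$$\frac{\psi(\theta_0)}{\cos\theta_0}=-\sqrt2\,\mathbb E_zF_{\pi/4}+\int_{\theta_0}^{\pi/4}\frac{\mathbb E_zG_\theta}{\sin\theta}\,d\theta.$$
Because $\int_{\theta_0}^{\pi/4}d\theta/\sin\theta\le\log(1/\theta_0)$, the first two terms of the claim bound $\|\psi(\theta_0)\|_{(p)}$.

Finally, $Z(x_{\theta_0})-Z(x)=\int_0^{\theta_0}\langle z_\theta,\nabla Z(x_\theta)\rangle\,d\theta$ almost surely. The third term therefore bounds $\|\psi(\theta_0)-Z(x)\|_{(p)}$. ∎

### A.3 Sensitivity estimation

Define
$$\Lambda=\exp\big(4(\|g\|_\infty+1)/L\big),\qquad W=(\|g\|_\infty+1)\Lambda.$$
We have $N\le\kappa e^L$, $\mathbb E\Lambda^{2L}\le2Ne^{40}$ and $\mathbb E\|g\|_\infty^{2L}\le N(2L)^L$. Consequently,
$$\|\Lambda\|_{(2L)}\le C,\qquad\big\|\|g\|_\infty\big\|_{(2L)}\le C\sqrt L,\qquad\|W\|_{(L)}\le C\sqrt L.\tag{6}$$
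The function $\eta\mapsto w_\eta(v)$ is entire. From $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$ we get
$$|w_\eta(g_j)|\le W\qquad\text{for all complex }\eta\text{ with }|\eta|\le4/L.\tag{7}$$

*Proof of Lemma 4.* Let $h(x)=h^t(c+Dx)$, so that $f(x)=D^\top\mu^t(c+Dx)$ is its gradient. Then $f\ge0$, $\|f\|_1\le\kappa$ and $\|f\|_2\le\kappa\sqrt m$. The map $f$ is $2\kappa^2$-Lipschitz, and $f_j$ is nonincreasing in $x_j$. Fix $\eta\in[1/(8L^3d),\,2/L]$.

*Step 1: the error is a divergence.* Define
$$\chi(v,r)=e^{(\eta-r)v-(\eta-r)^2/2},\qquad U_j(x)=\int_0^\eta\chi(x_j,r)\,f_j(x+re_j)\,dr.$$
Let $\varphi$ be the standard normal density. Regarding $f_j$ as a function of its $j$th argument alone,
$$\varphi(x_j)U_j(x)=\int_{x_j}^{x_j+\eta}\varphi(v-\eta)f_j(v)\,dv.$$
Differentiating in $x_j$ and dividing by $-\varphi(x_j)$ gives
$$x_jU_j-\partial_jU_j=e^{\eta x_j-\eta^2/2}f_j(x)-f_j(x+\eta e_j).\tag{8}$$
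Summing over $j$, the function $Z$ of Lemma 5 satisfies
$$Z(g)=\eta\Big(B_\eta+\sum_jw_\eta(g_j)f_j(g)\Big).$$

*Step 2: the Jacobian of $U$ involves only finite differences.* We have $f_j(x+re_j)=\partial_r[h(x+re_j)-h(x)]$ and $\chi(v,\eta)=1$. Integration by parts in $r$ gives
$$U_j(x)=h(x+\eta e_j)-h(x)-\int_0^\eta\partial_r\chi(x_j,r)\,[h(x+re_j)-h(x)]\,dr.$$
Thus $U$ is continuously differentiable. With $\Delta_j(r)=f(x+re_j)-f(x)$,
$$\nabla U_j=\Delta_j(\eta)-\int_0^\eta\partial_r\chi(x_j,r)\,\Delta_j(r)\,dr+e_j\int_0^\eta(\eta-r)\,\chi(x_j,r)\,f_j(x+re_j)\,dr.$$

Now take $x=g$. Then $\Delta_j(r)=D^\top(\mu^t(y+rb_j)-\mu^t(y))$. Moreover, $\chi\le e^{\eta|g_j|}$ and $|\partial_r\chi|\le(|g_j|+1)e^{\eta|g_j|}$. Hence both $\chi$ and $1+\int_0^\eta|\partial_r\chi|\,dr$ are at most $\Lambda$. Using $0\le f_j(x+re_j)\le f_j(x)$, we obtain
$$\|U\|_2\le\kappa\Lambda\eta\sqrt m,\qquad\|\nabla U\|_F\le\kappa\Lambda\big(\sqrt{\Sigma_\eta}+\eta\sqrt m\big).$$
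By (8) and the Lipschitz bound on $f$, we also have $\|\nabla Z\|_2\le Cd\Lambda$ almost surely.

Apply Lemma 5 with $p=L$ and $\theta_0=\eta/d^2$, for which $\log(1/\theta_0)\le CL$. The Cauchy–Schwarz inequality, (6) and $1/d\le\sqrt m$ give
$$\Big\|B_\eta+\sum_jw_\eta(g_j)f_j\Big\|_{(L)}\le CL^2\Big(\sqrt m+\frac{\|\Sigma_\eta\|_{(L)}^{1/2}}\eta\Big).\tag{9}$$

*Step 3: part (a).* By (4), the number $X=\|B_\eta\|_{(L)}$ is finite and $\Sigma_\eta\le2\eta^2B_\eta$. Combining (6), (7) and (9),
$$X\le C\sqrt L+CL^2(1+\sqrt X).$$
Therefore $X\le CL^4$. For $\eta>2/L$, the claim follows directly from $B_\eta\le\kappa/\eta$.

*Step 4: part (b).* Let $1/(8L^3)\le\eta\le2/L$. At most $CL$ of the steps $2^k\eta/d$ are at most $2/L$, and part (a) applies to each of them. By (4), the remaining terms of $\sum_kB_{2^k\eta/d}$ add up to at most $\kappa L$. Theorem 1 now gives
$$\|\Sigma_\eta\|_{(L)}\le CH^4L^5m\eta.$$
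Substituting this in (9) proves (b). ∎

### A.4 Algorithm guarantee

*Proof of Theorem 2.* Put
$$\lambda=\hat\sigma/\sigma\in[1/2,2],\qquad y=\hat c/\sigma,\qquad t=2\alpha\sigma,\qquad t_\ell=2\alpha_\ell\sigma.$$
Then $y=c_{\rm true}/\sigma+Dg$, and $\pi_\alpha$ has occupancy measure $\mu^t:=\mu^t(y)$. The grid runs from $t_0=1/\lambda\in[1/2,2]$ down to $t_n\le\sigma/d^2$. Define
$$O(t)=\langle Dg,\mu^t\rangle,\qquad Y_\ell=O(t_\ell)+\sum_k\omega_kB^{t_\ell}_{\lambda\eta_k}(y).$$
If $\ell$ is the index assigned to $\alpha$ in line 4 of the algorithm, rescaling gives
$$\frac{\hat\rho(\alpha)-\rho_{c_{\rm true}}(\pi_\alpha)}\sigma=\lambda^2Y_\ell+\big(O(t)-O(t_\ell)\big)+(1-\lambda^2)O(t_\ell).\tag{10}$$
The last term is at most $3\kappa|\lambda-1|\,\|g\|_\infty$ in absolute value. By (6), it accounts for the second term of $\varepsilon$. We now bound the other two terms uniformly in $\alpha$.

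*Step 1: grid points.* The numbers $\lambda\eta_k$ are the $L$ Chebyshev nodes of $[0,\lambda/L]$, and their product is $2(\lambda/(4L))^L$. The weights $\omega_k$ are the values at zero of the corresponding Lagrange polynomials.

By (7) and Cauchy's estimate on discs of radius $\lambda/L$, the $L$th derivative of $\eta\mapsto w_\eta(g_j)$ is bounded by $L!\,W(L/\lambda)^L$ on this interval. The interpolation remainder formula therefore gives
$$\Big|g_j-\sum_k\omega_kw_{\lambda\eta_k}(g_j)\Big|\le2\cdot4^{-L}W\le\frac{2W}d.$$
We also have
$$|\omega_k|\le\frac2{2k-1},\qquad\frac{(2k-1)^2}{8L^3}\le\lambda\eta_k\le\frac2L.$$
Since $O(t_\ell)=\sum_jg_jf_j$ with $\|f\|_1\le\kappa$, Lemma 4(b) yields
$$\|Y_\ell\|_{(L)}\le\frac{C\sqrt L}d+CH^2L^{9/2}\sqrt m\sum_k\frac{|\omega_k|}{\sqrt{\lambda\eta_k}}\le CH^2L^6\sqrt m.$$
As $(n+1)^{1/L}\le e$, it follows that $\mathbb E\max_\ell|Y_\ell|\le CH^2L^6\sqrt m$.

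*Step 2: weights with $t\le t_0$.* If $t_{\ell+1}<t\le t_\ell$, then (3) gives $\|\mu^t-\mu^{t_\ell}\|_2\le\sqrt{2m}/d$. If $0\le t\le t_n$, nonexpansiveness gives
$$\|\mu^t-\mu^{t_n}\|_2\le t_n\|y\|_2\le\frac{\sqrt d+2\kappa\|g\|_2}{d^2},$$
where we used $\sigma\le2\hat\sigma\le2$. Multiplying by $\|Dg\|_2\le\kappa\|g\|_2$ and taking expectations,
$$\mathbb E\sup_{t\le t_0}|O(t)-O(t_\ell)|\le C\sqrt m.$$

*Step 3: weights with $t_0<t\le\infty$.* The costs $c^t(y)$ and $c^{t_0}(y)$ are both within $2m$ of $y$ in the supremum norm. Their optimal action-value functions thus differ by at most $4Hm$. Define gaps with respect to $c^{t_0}(y)$, and let
$$R=\{i:\ \mu_i^{t_0}>0,\ \operatorname{gap}(i)\le8Hm\}.$$
A pair that is used by $\mu^{t_0}$ and lies outside $R$ is the only greedy pair of its state under both costs. Lemma 1 therefore gives $\|\mu^t-\mu^{t_0}\|_1\le2H\mu^{t_0}(R)$.

Take $\delta=32H^2m$. Then $\delta\ge2H\operatorname{gap}(i)$ on $R$, and $t_0\delta/(16H^2)\ge m$. By Lemma 2 and (4), $\mu^{t_0}(R)\le\delta B^{t_0}_\delta$. Hence
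$$\sup_{t>t_0}\|\mu^t-\mu^{t_0}\|_1\le\min\{2,\ 64H^3mB_\delta^{t_0}\}\le\sqrt{128H^3mB^{t_0}_\delta}.$$
Since $\delta\ge1/d$, Lemma 4(a) applies. With $\|Dg\|_\infty\le\kappa\|g\|_\infty$, the Cauchy–Schwarz inequality and (6) give
$$\mathbb E\sup_{t>t_0}|O(t)-O(t_0)|\le CH^{3/2}L^{5/2}\sqrt m.$$
Substituting Steps 1–3 in (10) proves the first claim.

*Step 4: selection.* The penalty is constant on $[0,\alpha_n]$, on each interval $(\alpha_{\ell+1},\alpha_\ell]$, and on $(\alpha_0,\infty]$. Since $\rho_{\hat c}(\pi_\alpha)$ is nonincreasing, $\hat\rho$ is minimized on each of these intervals at its right endpoint. Thus $\hat\alpha$ minimizes $\hat\rho$ over all of $[0,\infty]$, and
$$\rho_{c_{\rm true}}(\pi_{\hat\alpha})-\inf_\alpha\rho_{c_{\rm true}}(\pi_\alpha)\le2\sup_\alpha\big|\hat\rho(\alpha)-\rho_{c_{\rm true}}(\pi_\alpha)\big|.$$
Taking expectations proves the second claim. ∎
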